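\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{method}{Method}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\RES}{RES}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{A relaxation accelerated two-sweep iteration method with the optimal convergence rate for sufficient linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that linear complementarity problems with sufficient matrices can be solved by matrix--vector products at the same optimal rate $O(1/k)$ as monotone problems. This class contains all $H_+$-matrices, all $P$-matrices and all positive semidefinite matrices. If $\|A\|_2\le1$, the handicap of $A$ is at most $\kappa$, and a solution lies within distance $R$ of the initial vector, a two-sweep modulus-based gradient iteration reaches residual $\varepsilon$ with $O((1+\kappa)^{5/2}\ln(2+\kappa)R/\varepsilon)$ products with $A$ and $A^T$. The bound does not depend on the dimension, its dependence on $R/\varepsilon$ is optimal, and the method does not need to know $\kappa$. A restarted version converges linearly on every feasible sufficient problem. In contrast, explicit modulus-based splitting iterations with scalar parameters need at least a multiple of $(R/5\varepsilon)^{\kappa^{1/4}/2}$ steps in the worst case, however many sweeps they combine.
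\end{abstract}

\section{Introduction}\label{sec:1}

Given $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z\in\R^n$ with
\begin{equation}\label{lcp}
z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0 .
\end{equation}
Quadratic programs, obstacle problems, optimal stopping and many equilibrium models take this form \cite{CPS}. For large sparse problems one wants methods whose steps cost no more than a few products with the matrix.

Modulus-based methods are designed for this purpose. They go back to van Bokhoven \cite{Bok} and were combined with matrix splittings by Bai \cite{Bai}. Zheng and Yin \cite{ZY} used two splittings, Zheng, Li and Vong \cite{ZLV} added relaxation, and Wu and Li \cite{WL} and Ren et al.\ \cite{Ren} let each step use two earlier iterates. Li, Wang and Liu \cite{LWL} joined these devices in a relaxation accelerated two-sweep method, built on the combination $\theta x^{(k)}+(1-\theta)x^{(k-1)}$. They analysed it for $H_+$-matrices, obtained their best experimental results with $\theta=1.7$ and $\theta=1.9$, and left the optimal choice of parameters open. The convergence theory of this family, reviewed in \cite{KSD}, rests mostly on the $H_+$ property, on positive definiteness, or on an assumed contraction condition.

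The natural class containing both $H_+$-matrices and positive semidefinite matrices is that of sufficient matrices \cite{CPV}. Interior point methods handle it, with a bound polynomial in $n$ and in the handicap $\kappa$, by solving a new linear system at each step \cite{KMNY}; see \cite{EV,MVV} for recent progress. Regularization methods \cite{FK} and nonconvex projection methods \cite{AL} also converge on classes of nonmonotone problems, but we know of no dimension-free complexity bound for sufficient matrices. For monotone problems, the optimal residual bound $O(1/k)$ was reached in a sequence of papers \cite{Dia,YR,COZ}. It has been extended to cohypomonotone problems \cite{COZ,AKW}. That assumption does not cover sufficient matrices of a given handicap, as Example~\ref{ex2} shows.

In this paper we obtain the optimal rate for all sufficient matrices. The results are as follows, with $\|A\|_2\le1$ and with $R$ a bound on the initial distance to the solution set.
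\begin{enumerate}[(i)]
\item A two-sweep method with explicit relaxation parameters $\theta=2-2^{-i}$ reaches residual $\varepsilon$ in
\[
O\big((1+\kappa)^{5/2}\ln(2+\kappa)\,R/\varepsilon\big)
\]
steps, each using one product with $A$ and one with $A^T$ (Corollary~\ref{col1}). No strict feasibility, nondegeneracy or boundedness of the solution set is assumed. The factor $R/\varepsilon$ cannot be improved (Example~\ref{ex1}).
\item With restarts, the method converges linearly to a solution, and needs neither $\kappa$ nor $R$ (Corollary~\ref{col2}).
\item This rate cannot be obtained by tuning scalar parameters in the explicit form of the method of \cite{LWL}, or by adding further sweeps. The worst-case residual of such methods after $k$ steps is at least $\frac15R(k+1)^{-2\kappa^{-1/4}}$ when $\kappa\ge16$ (Theorem~\ref{thm3}).
\end{enumerate}

Several ingredients are borrowed. Our merit function is the implicit Lagrangian of Mangasarian and Solodov \cite{MS}, applied to a regularized problem. Its componentwise square root plays the role of the $v$-space of target-following methods \cite{JRTV}, and Lemma~\ref{lem2} is a secant form of the Newton step estimates of \cite{KMNY}. The inner step is Nesterov's \cite{Nes}, with an energy function as in \cite{JNJ}. Acceleration under convexity relative to a single point is studied in \cite{HSS}, and we remove a logarithm by recursive regularization \cite{AZ}. The new step is a truncation of the nonconvex merit function. Until it makes progress, the truncated iteration stays in a region where a convexity inequality holds relative to one fixed target point.

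Section~\ref{sec:2} collects notation and known lemmas. The methods are stated in Section~\ref{sec:3} and analysed in Section~\ref{sec:4}. Section~\ref{sec:5} gives the two worst-case examples, and Section~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and put $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. These operations, the modulus and the minimum act on vectors componentwise. Dividing $A$ and $q$ by an upper bound for $\|A\|$ does not change the solution set $Z^*$ of \eqref{lcp}, so \emph{we assume throughout that $\|A\|\le1$}. Define
\[
\|u\|_A=\big(\|u\|^2+\|Au\|^2\big)^{1/2},\qquad \RES(z)=\|\min(z,Az+q)\| .
\]
Then $\|u\|\le\|u\|_A\le\sqrt2\|u\|$, and $\RES(z)\le\|z-z^*\|_A$ for every $z^*\in Z^*$.

A $P$-matrix is a matrix whose principal minors are positive. Equivalently, for each $u\ne0$ there is an index $j$ with $u_j(Au)_j>0$. Every $H_+$-matrix is a $P$-matrix. The matrix $A$ is column sufficient if the inequalities $u_j(Au)_j\le0$, $j=1,\dots,n$, force all these products to vanish. It is sufficient if both $A$ and $A^T$ are column sufficient. For $\kappa\ge0$, it is a $P_*(\kappa)$-matrix if
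\begin{equation}\label{pstar}
u^TAu+4\kappa\sum_{j=1}^n\big(u_j(Au)_j\big)_+\ge0\qquad\text{for all }u\in\R^n .
\end{equation}
The least such $\kappa$ is the handicap of $A$. Positive semidefinite matrices, symmetric or not, have handicap zero. We abbreviate
\[
K=1+2\kappa .
\]

\begin{lemma}[\cite{Val,CPV}]\label{suff}
A matrix is sufficient if and only if it is a $P_*(\kappa)$-matrix for some $\kappa\ge0$. If $A$ is sufficient and LCP$(q,A)$ is feasible, that is, $Az+q\ge0$ for some $z\ge0$, then $Z^*\neq\emptyset$.
\end{lemma}

\begin{lemma}[\cite{Rob}]\label{rob}
If $Z^*\ne\emptyset$, there are $\varepsilon_0,H_0>0$ such that $\dist(z,Z^*)\le H_0\RES(z)$ whenever $\RES(z)\le\varepsilon_0$.
\end{lemma}

\begin{lemma}[\cite{Nem}]\label{nem}
There is an absolute constant $c_0>0$ with the following property. Let $k\ge1$ and $R>0$. Consider a deterministic algorithm that is given a vector $p$, computes at most $k$ products with $B$ or $B^T$, and returns a vector $x$. In a sufficiently large dimension there are $B$ and $x^*$ with $\|B\|\le1$ and $\|x^*\|\le R$ such that, for $p=Bx^*$, the output satisfies $\|Bx-p\|\ge c_0R/k$.
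\end{lemma}

\section{Relaxation accelerated two-sweep modulus-based gradient iteration methods}\label{sec:3}

We first recall the method of \cite{LWL}, with its scaling matrix $\Omega_1$ taken as $I$. Let $A=M_1-N_1=M_2-N_2$, and let $\Omega_2,\Omega_3$ be positive diagonal matrices.

\begin{method}[\cite{LWL} The RATMMS method]\label{m1}
From two initial vectors, compute $x^{(k+1)}$ from
\begin{align*}
(\Omega_3+\Omega_2+M_1)x^{(k+1)}={}&(\Omega_3+N_1)\big[\theta x^{(k)}+(1-\theta)x^{(k-1)}\big]\\
&+(\Omega_2-M_2)|x^{(k)}|+N_2|x^{(k-1)}|-q,
\end{align*}
and take $|x^{(k+1)}|+x^{(k+1)}$ as the approximate solution.
\end{method}

Our method keeps the two-sweep relaxation. It uses two modulus variables, and a product with $A^T$ takes the place of the splittings.

Fix $\sigma\in\{2^{-1},2^{-2},\dots\}$ and an anchor $c\in\R^n$. To each $z\in\R^n$ we attach the vectors
\begin{equation}\label{reg}
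e=\sigma(z-c),\quad \tilde z=z+Ae,\quad \tilde r=Az+q+e,\quad
a=\frac{\tilde z-\sigma\tilde r}{1-\sigma^2},\quad b=\frac{\tilde r-\sigma\tilde z}{1-\sigma^2}.
\end{equation}
Then $\tilde z=a+\sigma b$, $\tilde r=b+\sigma a$, and
\begin{equation}\label{incr}
a(y)-a(z)=y-z,\qquad b(y)-b(z)=A(y-z).
\end{equation}
For scalars $a,b$ define
\begin{equation}\label{nu}
\nu(a,b)=\begin{cases}
\sqrt{ab}&\text{on }S_1=\{b\ge\sigma a,\ a\ge\sigma b\},\\[2pt]
(b+\sigma a)/(2\sqrt\sigma)&\text{on }S_2=\{b\le\sigma a,\ a\ge\sigma b\},\\[2pt]
(a+\sigma b)/(2\sqrt\sigma)&\text{on }S_3=\{b\ge\sigma a,\ a\le\sigma b\},\\[2pt]
-\sqrt{(1+\sigma^2)(a^2+b^2)}/(2\sqrt\sigma)&\text{on }S_4=\{b\le\sigma a,\ a\le\sigma b\}.
\end{cases}
\end{equation}
The cone $S_1$ lies in the nonnegative quadrant, and $S_4=-S_1$. The formulas agree on the common rays. Squaring them gives
\begin{equation}\label{psi}
\psi(a,b):=\nu(a,b)^2=ab+\frac1{4\sigma}\Big[(\sigma a-b)_+^2+(\sigma b-a)_+^2\Big].
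\end{equation}
We put
\[
v(z)=\big(\nu(a_j,b_j)\big)_{j=1}^n,\qquad f(z)=\|v(z)\|^2,\qquad E(z)=\sqrt{\sigma f(z)} .
\]
In terms of the two modulus variables $x=\frac14(a-\sigma^{-1}b)$ and $x'=\frac14(b-\sigma^{-1}a)$, the vectors of partial derivatives of $\psi$ with respect to $a$ and $b$ are
\begin{equation}\label{ss}
s=b+\sigma(|x|+x)-(|x'|+x'),\qquad s'=a+\sigma(|x'|+x')-(|x|+x).
\end{equation}
Finally, for a reference vector $\bar v\in\R^n$, let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, where
\begin{equation}\label{lam}
\lambda_j=\begin{cases}\big(1-\bar v_j/(2v_j(z))\big)_+&\text{if }v_j(z)\bar v_j>0,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
Note that $0\le\lambda_j\le1$.

\begin{method}[One two-sweep cycle]\label{m2}\quad
\begin{enumerate}[\bf Step 1.]
\item Given $\sigma$, $c$ and $\bar z$, set $\theta=2-\sigma$, $N=1/\sigma$, $\bar v=v(\bar z)$ and $z^{(-1)}=z^{(0)}=\bar z$.
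\item For $k=0,\dots,N-1$ compute
\begin{equation}\label{iter}
y^{(k)}=\theta z^{(k)}+(1-\theta)z^{(k-1)},\qquad
z^{(k+1)}=y^{(k)}-\frac\sigma2\big(\Lambda s+A^T\Lambda s'\big),
\end{equation}
with $s$, $s'$ and $\Lambda$ evaluated at $y^{(k)}$.
\item Return a vector with the least value of $f$ among $z^{(0)},\dots,z^{(N)},y^{(0)},\dots,y^{(N-1)}$.
\end{enumerate}
\end{method}

The full method lowers the regularization parameter $\sigma$ and then raises it again.

\begin{method}[The relaxation accelerated two-sweep modulus-based gradient method]\label{m3}\quad
\begin{enumerate}[\bf Step 1.]
\item Given $z^0\in\R^n$, an integer $p\ge1$ and a tolerance $\delta>0$, set $z=c=z^0$.
\item For $i=1,\dots,p$, set $\sigma=2^{-i}$, and update $z$ by Method~\ref{m2} until $E(z)\le\delta$.
\item For $i=p-1,\dots,1$, set $c:=\frac12(c+z)$ and $\sigma=2^{-i}$, and update $z$ by Method~\ref{m2} until $E(z)\le2^{i-p}\delta$.
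\item Return $z$.
\end{enumerate}
\end{method}

\begin{rem}
By a \emph{step} we mean one execution of \eqref{iter}. The vectors $Ay^{(k)}$ and $Ac$ are linear combinations of products already computed. Hence a step, including the evaluations of $f$, costs one product with $A$, one with $A^T$, and $O(n)$ further operations. Only a fixed number of vectors is stored.
\end{rem}

\section{Convergence analysis}\label{sec:4}

In this section $A$ is a $P_*(\kappa)$-matrix with $\|A\|\le1$. We begin with the properties of the scalar function $\nu$.

\begin{lemma}\label{lem1}
Let $0<\sigma\le\frac12$.
\begin{enumerate}[(i)]
\item The function $\nu$ is continuous. Away from the origin it has a locally Lipschitz gradient, which satisfies $\|\nabla\nu\|^2\le1/(2\sigma)$ and belongs to the closed convex set
\[
\mathcal C=\{(\alpha,\beta):\ \alpha,\beta>0,\ \alpha\beta\ge\tfrac14,\ \sigma\le\alpha/\beta\le\sigma^{-1}\}.
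\]
\item Regard $E$ as a function $E_\sigma(\tilde z,\tilde r)$ on $\R^{2n}$, through the last two formulas of \eqref{reg}. This function is $2$-Lipschitz, and
\[
\frac{\sqrt\sigma}2\|\min(\tilde z,\tilde r)\|\le E_\sigma(\tilde z,\tilde r)\le\|\min(\tilde z,\tilde r)\|.
\]
Moreover $E_{\sigma'}(\tilde z,\tilde r)\le3E_\sigma(\tilde z,\tilde r)$ whenever $0<\sigma'\le\min(2\sigma,\frac12)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $S_1,\dots,S_4$ the gradient equals, respectively,
\[
\frac{(b,a)}{2\sqrt{ab}},\qquad\frac{(\sigma,1)}{2\sqrt\sigma},\qquad\frac{(1,\sigma)}{2\sqrt\sigma},\qquad
\frac{\sqrt{1+\sigma^2}}{2\sqrt\sigma}\,\frac{(|a|,|b|)}{\sqrt{a^2+b^2}} .
\]
These expressions agree on the common rays. On $S_1\cup S_4$ we have $\sigma\le a/b\le\sigma^{-1}$, and hence $(a^2+b^2)/(ab)\le(1+\sigma^2)/\sigma$. It follows in each case that $\nabla\nu\in\mathcal C$ and $\|\nabla\nu\|^2\le(1+\sigma^2)/(4\sigma)\le1/(2\sigma)$.

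(ii) The linear map $(\tilde z,\tilde r)\mapsto(a,b)$ has norm $1/(1-\sigma)\le2$, so (i) gives the Lipschitz bound. For scalars put $\xi=a+\sigma b$, $\zeta=b+\sigma a$ and $m=\min(\xi,\zeta)$. Let $\chi_\sigma=\min(\sigma\xi\zeta,m^2)$ if $m>0$, and $\chi_\sigma=m^2$ otherwise. We claim that
\begin{equation}\label{chi}
\tfrac14\chi_\sigma\le\sigma\psi(a,b)\le\chi_\sigma .
\end{equation}
On $S_1$ we have $a\le\xi\le2a$, $b\le\zeta\le2b$ and $4\sigma ab\le m^2$, which gives \eqref{chi}. On $S_2$ we have $b\le a$, so $m=\zeta$ and $\sigma\psi=m^2/4$. If $\zeta>0$, the identity $2\sigma\xi-(1+\sigma^2)\zeta=(1-\sigma^2)(\sigma a-b)$ also gives $\zeta^2\le2\sigma\xi\zeta$. Thus \eqref{chi} holds on $S_2$, and by symmetry on $S_3$. On $S_4$ we may assume $b\le a\le0$. Then $m=\zeta\le0$, $4\sigma\psi=\zeta^2+(a-\sigma b)^2$, and $|a-\sigma b|\le|a|\le|\zeta|$. This proves \eqref{chi}.

For fixed $(\xi,\zeta)$ we have $\sigma m^2\le\chi_\sigma\le m^2$, and $\chi_{\sigma'}\le2\chi_\sigma$ when $\sigma'\le2\sigma$. Summing \eqref{chi} over the components and using $\sqrt8<3$ gives the remaining assertions.
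\end{proof}

The next lemma is the only place where \eqref{pstar} is used.

\begin{lemma}\label{lem2}
For all $y,z\in\R^n$, the vector $u=y-z$ satisfies
\begin{align}
\sum_j\big(u_j(Au)_j\big)_-&\le(1+4\kappa)\|v(y)-v(z)\|^2,\label{neg}\\
\sigma\|u\|_A^2&\le4K\|v(y)-v(z)\|^2.\label{dist}
\end{align}
The map $v:\R^n\to\R^n$ is bijective.
\end{lemma}

\begin{proof}
Put $w=Au$. By \eqref{incr} and Lemma~\ref{lem1}(i), integration along a segment gives $v_j(y)-v_j(z)=\alpha_ju_j+\beta_jw_j$ with $(\alpha_j,\beta_j)\in\mathcal C$. With $t_j=\alpha_j/\beta_j\in[\sigma,\sigma^{-1}]$, we obtain
\[
4\big(v_j(y)-v_j(z)\big)^2\ge t_ju_j^2+2u_jw_j+t_j^{-1}w_j^2
\ge\max\big\{4u_jw_j,\ \sigma(u_j^2+w_j^2)+2u_jw_j\big\}.
\]
The first term of the maximum shows that $\sum_j(u_jw_j)_+\le\|v(y)-v(z)\|^2$. By \eqref{pstar}, this yields both \eqref{neg} and $-u^Tw\le4\kappa\|v(y)-v(z)\|^2$. Summing the second term now gives \eqref{dist}.

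By \eqref{dist}, the continuous map $v$ is injective and has closed range. Its range is open by invariance of domain, so it is all of $\R^n$.
\end{proof}

We now identify the function that a cycle minimizes. Let $\bar v=v(\bar z)$, let $J_j$ be the closed interval with endpoints $0$ and $\bar v_j/2$, and put
\[
h_j(t)=\dist(t,J_j)^2,\qquad\Psi(z)=\sum_{j=1}^nh_j(v_j(z)).
\]
Each $h_j$ is convex and continuously differentiable, and \eqref{lam} says that $h_j'(v_j)=2\lambda_jv_j$. Also $\Psi(\bar z)=f(\bar z)/4$.

\begin{lemma}\label{lem3}
The function $\Psi$ is continuously differentiable, with $\nabla\Psi=\Lambda s+A^T\Lambda s'$. For all $y,z\in\R^n$,
\begin{gather}
-\|z-y\|^2\le\Psi(z)-\Psi(y)-\nabla\Psi(y)^T(z-y)\le\sigma^{-1}\|z-y\|^2,\label{taylor}\\
\nabla\Psi(y)^T(y-z)\ge\Psi(y)-\Psi(z)-2K\|v(y)-v(z)\|^2,\label{conv}\\
\Psi(z)-\Psi(\bar z)\ge\tfrac12\big(f(z)-f(\bar z)\big)+\tfrac16\|v(z)-\bar v\|^2.\label{conf}
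\end{gather}
\end{lemma}

\begin{proof}
The function $h_j\circ\nu$ has gradient $h_j'(\nu)\nabla\nu=\lambda_j\nabla\psi$, where $\lambda_j$ is viewed as a function of $(a,b)$. This gradient is locally Lipschitz away from the origin. It is continuous and zero at the origin, because $0\le h_j(t)\le t^2$ and $h_j'(0)=0$. The formula for $\nabla\Psi$ follows from \eqref{incr} and \eqref{ss}.

Outside finitely many curves, the Hessian of $h_j\circ\nu$ is either zero or
\[
\lambda_j\nabla^2\psi+2(1-\lambda_j)\nabla\nu\nabla\nu^T .
\]
By \eqref{nu}, the eigenvalues of $\nabla^2\psi$ belong to $\{-1,0,1,(1+\sigma^2)/(2\sigma)\}$. By Lemma~\ref{lem1}(i), those of $2\nabla\nu\nabla\nu^T$ belong to $[0,\sigma^{-1}]$. So the Hessian has its eigenvalues in $[-1,\sigma^{-1}]$ almost everywhere. Integration gives the corresponding Taylor bounds along almost every segment of the plane, and continuity extends them to every segment. Summing over $j$, we find that the middle term of \eqref{taylor} lies between $-\frac12\|z-y\|_A^2$ and $\frac1{2\sigma}\|z-y\|_A^2$. This proves \eqref{taylor}.

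For \eqref{conv}, put $u=y-z$, $w=Au$ and $\rho_j=v_j(y)-v_j(z)$, and evaluate $s,s',\Lambda$ at $y$. By \eqref{psi}, the function $\psi(a,b)-ab$ is convex. Therefore
\[
s_ju_j+s_j'w_j\ge v_j(y)^2-v_j(z)^2+u_jw_j=2v_j(y)\rho_j-\rho_j^2+u_jw_j .
\]
Multiply by $\lambda_j\in[0,1]$ and use the convexity of $h_j$:
\[
\lambda_j(s_ju_j+s_j'w_j)\ge h_j(v_j(y))-h_j(v_j(z))-\rho_j^2-(u_jw_j)_- .
\]
Summing and applying \eqref{neg} gives \eqref{conv}, since $2+4\kappa=2K$.

Inequality \eqref{conf} holds component by component. It is clear when $\bar v_j=0$. Otherwise, by homogeneity we may take $\bar v_j=1$, and we must show that
\[
h_j(t)+\tfrac14-\tfrac12t^2\ge\tfrac16(t-1)^2 .
\]
For $t\ge\frac12$ the left side equals $\frac12(t-1)^2$. For $0\le t\le\frac12$ it equals $\frac14-\frac12t^2\ge\frac14(1-t)\ge\frac14(1-t)^2$. For $t\le0$ it equals $\frac14+\frac12t^2=\frac16(t-1)^2+\frac1{12}(2t+1)^2$.
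\end{proof}

Inequality \eqref{conf} is the reason for the truncation. On a sublevel set of $\Psi$, either $f$ has decreased or $v$ is close to $\bar v$. In the second case the error term in \eqref{conv} is small. The following theorem turns this alternative into a contraction that does not depend on $\sigma$ or $n$.

\begin{theorem}\label{thm1}
For every $\sigma$, $c$ and $\bar z$, the vector $z$ returned by Method~\ref{m2} satisfies
\[
f(z)\le\Big(1-\frac1{6000K^2}\Big)f(\bar z).
\]
\end{theorem}

\begin{proof}
We may assume $\bar f:=f(\bar z)>0$. Put
\[
\bar\Psi=\Psi(\bar z),\qquad\eta=\frac1{20K},\qquad\Delta=\frac{\eta^2\bar f}{30},
\]
so that $2\Delta=\bar f/(6000K^2)$. Suppose the assertion is false. Then, by \eqref{conf},
\begin{equation}\label{fail}
f>\bar f-2\Delta\quad\text{and}\quad\Psi>\bar\Psi-\Delta\quad\text{at all the vectors listed in Step 3.}
\end{equation}
Write $\beta=1-\sigma$, $d_k=z^{(k)}-z^{(k-1)}$ and $g_k=\nabla\Psi(y^{(k)})$. Iteration \eqref{iter} reads
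\begin{equation}\label{mom}
y^{(k)}=z^{(k)}+\beta d_k,\qquad d_{k+1}=\beta d_k-\tfrac\sigma2g_k,\qquad d_0=0 .
\end{equation}

\emph{(a) The vectors $v(y^{(k)})$ stay close to $\bar v$.} From \eqref{taylor} and \eqref{mom},
\begin{align}
\Psi(z^{(k+1)})&\le\Psi(y^{(k)})-\tfrac\sigma4\|g_k\|^2,\nonumber\\
\Psi(y^{(k)})&\le\Psi(z^{(k)})+\beta g_k^Td_k+\beta^2\|d_k\|^2,\label{psiy}\\
\sigma^{-1}\|d_{k+1}\|^2&=\sigma^{-1}\beta^2\|d_k\|^2-\beta g_k^Td_k+\tfrac\sigma4\|g_k\|^2.\nonumber
\end{align}
Add these three relations. As $\beta^2(1+\sigma)\le1$, the quantity $\Psi(z^{(k)})+\sigma^{-1}\|d_k\|^2$ is nonincreasing in $k$, and hence at most $\bar\Psi$. With \eqref{fail} this gives
\begin{equation}\label{small}
\|d_k\|^2\le\sigma\Delta\quad(k\le N),\qquad
\beta g_k^Td_k=\frac{2\beta}\sigma(\beta d_k-d_{k+1})^Td_k\le4\Delta\quad(k<N).
\end{equation}
Now \eqref{psiy} gives $\Psi(y^{(k)})\le\bar\Psi+4\Delta$. By \eqref{conf} and \eqref{fail},
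\begin{equation}\label{near}
\|v(y^{(k)})-\bar v\|^2\le6(4\Delta+\Delta)=\eta^2\bar f\qquad(k<N).
\end{equation}

\emph{(b) All the steps are directed towards one target.} By Lemma~\ref{lem2} there is a vector $\hat z$ with $v(\hat z)=(1-\eta)\bar v$. It satisfies
\begin{equation}\label{target}
\Psi(\hat z)=(\tfrac12-\eta)^2\bar f=\bar\Psi-(\eta-\eta^2)\bar f,\qquad
\sigma\|\bar z-\hat z\|^2\le4K\eta^2\bar f=\tfrac15\eta\bar f .
\end{equation}
By \eqref{near}, $\|v(y^{(k)})-v(\hat z)\|^2\le4\eta^2\bar f$. Thus \eqref{conv} and \eqref{fail} give, for $k<N$,
\begin{equation}\label{push}
g_k^T(y^{(k)}-\hat z)\ge-\Delta+(\eta-\eta^2)\bar f-8K\eta^2\bar f\ge(1-10K\eta)\eta\bar f=\tfrac12\eta\bar f .
\end{equation}

\emph{(c) This cannot last for $N$ steps.} Let
\[
V_k=\tfrac\sigma2\|z^{(k)}-\hat z\|^2+\beta d_k^T(z^{(k)}-\hat z).
\]
Using $\sigma+\beta=1$ and \eqref{mom}, and then \eqref{small} and \eqref{push}, we obtain
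\begin{align*}
V_{k+1}-V_k&=-\tfrac\sigma2g_k^T(z^{(k)}-\hat z)+(1-\tfrac\sigma2)\|d_{k+1}\|^2\\
&\le-\tfrac\sigma2\big(\tfrac12\eta\bar f-4\Delta\big)+\sigma\Delta=-\sigma\big(\tfrac14\eta\bar f-3\Delta\big).
\end{align*}
By \eqref{target}, $V_0\le\frac1{10}\eta\bar f$. Completing the square gives $V_N\ge-\|d_N\|^2/(2\sigma)\ge-\Delta/2$. Since $N\sigma=1$, it follows that
\[
-\tfrac12\Delta\le\tfrac1{10}\eta\bar f-\tfrac14\eta\bar f+3\Delta,
\]
that is, $\Delta\ge\frac3{70}\eta\bar f$. But $\Delta\le\frac1{600}\eta\bar f$ by its definition, a contradiction.
\end{proof}

\begin{theorem}\label{thm2}
Let $A$ be a $P_*(\kappa)$-matrix with $\|A\|\le1$, let LCP$(q,A)$ be feasible, and let $R\ge\dist(z^0,Z^*)$. Then Method~\ref{m3} stops after at most
\begin{equation}\label{cost}
CK^2\,2^p\ln\Big(2K\big(1+2^{-p}R/\delta\big)\Big)
\end{equation}
steps, where $C$ is an absolute constant. Its output satisfies
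\[
\RES(z)\le\sqrt K\big(5\cdot2^{-p}R+20\delta\big),\qquad\|z-z^0\|\le\sqrt K\big(5R+8\cdot2^p\delta\big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{suff}, there is $z^*\in Z^*$ with $\|z^0-z^*\|_A\le\bar R:=\sqrt2R$. For fixed $\sigma$ and $c$, relations \eqref{dist} and \eqref{reg} give
\begin{gather}
\sigma\|y-z\|_A\le2\sqrt K\big(E(y)+E(z)\big),\label{move}\\
\|\min(\tilde z,\tilde r)-\min(z,Az+q)\|\le\|e\|_A .\label{bias}
\end{gather}
We call the work done for one value of $i$ a stage. By Theorem~\ref{thm1}, a stage that has to reduce $E$ by a factor at most $\rho\ge1$ takes at most
\begin{equation}\label{stage}
2^i\big(1+12000K^2\ln\rho\big)
\end{equation}
steps.

\emph{Step 2 of the method.} Here $c=z^0$. Lemma~\ref{lem1}(ii) and \eqref{bias} show that $E(z^*)\le\sigma\bar R$. So, by \eqref{move}, at the end of stage $i$ we have
\begin{equation}\label{ebound}
\|e\|_A=\sigma\|z-z^0\|_A\le\sigma\bar R+2\sqrt K(\delta+\sigma\bar R)\le3\sqrt K\big(\delta+2^{-i}\bar R\big).
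\end{equation}
On passing to stage $i+1$, both $\sigma$ and $e$ are halved, so the pair $(\tilde z,\tilde r)$ moves by $\frac12\|e\|_A$. By Lemma~\ref{lem1}(ii), stage $i+1$ therefore starts with
\[
E\le3\delta+\|e\|_A\le6\sqrt K\big(\delta+2^{-i}\bar R\big),
\]
where $e$ is the vector in \eqref{ebound}. The last bound also holds for $i=0$, since the first stage starts with $E\le\RES(z^0)\le\bar R$. Thus in stage $i$ we may take
\[
\rho=6\sqrt K\,2^{p-i+2}\big(1+2^{-p}R/\delta\big).
\]
As $\sum_{i\le p}2^i(p-i+2)\le6\cdot2^p$, the sum of the numbers \eqref{stage} is of the form \eqref{cost}.

\emph{Step 3 of the method.} Doubling $\sigma$ and replacing $c$ by $\frac12(c+z)$ leaves $e$, $\tilde z$ and $\tilde r$ unchanged at the current vector $z$. By Lemma~\ref{lem1}(ii), stage $i$ starts with $E\le6\cdot2^{i-p}\delta$. We may therefore take $\rho=6$, and these stages together take $O(K^22^p)$ steps. By \eqref{move}, stage $i$ changes $e$ by at most $14\sqrt K\,2^{i-p}\delta$ in the norm $\|\cdot\|_A$, and changes $z$ by at most $2^i$ times this amount. Summing over $i\le p-1$ and using \eqref{ebound} with $i=p$, we find that the output satisfies
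\[
\|e\|_A\le\sqrt K\big(17\delta+3\cdot2^{-p}\bar R\big),\qquad
\|z-z^0\|\le\sqrt K\big((3+\tfrac{14}3)2^p\delta+3\bar R\big).
\]
At the end $\sigma=\frac12$ and $E(z)\le\delta$, so $\|\min(\tilde z,\tilde r)\|\le3\delta$ by Lemma~\ref{lem1}(ii). Both assertions now follow from \eqref{bias} and $3\sqrt2<5$.
\end{proof}

\begin{col}\label{col1}
Under the assumptions of Theorem~\ref{thm2}, let $0<\varepsilon\le R$. Run Method~\ref{m3} from $z^0$ with $\delta=2^{-p}R$, for $p=1,2,\dots$, until the output satisfies $\RES(z)\le\varepsilon$. The total number of steps is at most
\[
C'(1+\kappa)^{5/2}\ln(2+\kappa)\,\frac R\varepsilon ,
\]
where $C'$ is an absolute constant.
\end{col}

\begin{proof}
The run with index $p$ takes $O(K^22^p\ln(2K))$ steps and gives $\RES(z)\le25\sqrt K\,2^{-p}R$. The last run therefore has $2^p\le50\sqrt KR/\varepsilon$, and the costs form a geometric sum.
\end{proof}

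\begin{col}\label{col2}
Let $A$ be sufficient, with handicap $\kappa$ and $\|A\|\le1$, and let LCP$(q,A)$ be feasible. Given $z^m\notin Z^*$, run Method~\ref{m3} from $z^m$ with $\delta=2^{-p}\RES(z^m)$, for $p=1,2,\dots$, and let $z^{m+1}$ be the first output whose residual is at most $\frac12\RES(z^m)$. For every $z^0\notin Z^*$ this process is well defined, and
\[
H=\max\Big\{1,\ \sup_{m:\,z^m\notin Z^*}\frac{\dist(z^m,Z^*)}{\RES(z^m)}\Big\}
\]
is finite. Each $z^{m+1}$ is obtained from $z^m$ in $O(K^{5/2}H\ln(2KH))$ steps. Either the process stops at a solution, or there is $z^\infty\in Z^*$ with
\[
\|z^m-z^\infty\|\le26\sqrt KH\,2^{-m}\RES(z^0)\qquad\text{for all }m.
\]
\end{col}

\begin{proof}
Let $H_m$ denote the quotient in the definition of $H$, and apply Theorem~\ref{thm2} with $R=H_m\RES(z^m)$. The residual is halved once $2^p\ge2\sqrt K(5H_m+20)$. Hence the process is well defined and $\RES(z^m)\le2^{-m}\RES(z^0)$. By Lemma~\ref{rob}, $H_m\le H_0$ for all but finitely many $m$, so $H<\infty$. The number of steps follows from \eqref{cost}. Theorem~\ref{thm2} also gives $\|z^{m+1}-z^m\|\le13\sqrt KH\RES(z^m)$. Summing these bounds proves the last estimate, and the limit has residual zero.
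\end{proof}

\section{Worst-case examples}\label{sec:5}

This section contains two analytical examples; no computations are reported. The first is a standard reduction. It shows that the order $R/\varepsilon$ in Corollary~\ref{col1} is optimal for every $\kappa$.

\begin{exam}\label{ex1}
For $B$, $x^*$ and $p=Bx^*$ as in Lemma~\ref{nem}, put
\[
G=\frac12\begin{pmatrix}B&-B\\-B&B\end{pmatrix},\qquad
A=\begin{pmatrix}0&-G^T\\G&0\end{pmatrix},\qquad q=\tfrac12(0,0,-p,p).
\]
The matrix $A$ is skew-symmetric, so its handicap is zero, and $\|A\|\le1$. The vector $z^*=(x^*_+,x^*_-,0,0)$ solves \eqref{lcp}, and $\|z^*\|\le R$. For every $z=(z_1,z_2,z_3,z_4)$,
\[
\RES(z)\ge\|(Az+q)_-\|\ge\tfrac12\|B(z_1-z_2)-p\| .
\]
A product with $A$ or $A^T$ can be computed from one product with $B$ and one with $B^T$. By Lemma~\ref{nem}, any deterministic algorithm that accesses $A$ through $k$ such products leaves a residual of at least $c_0R/(4k)$ on one of these problems.
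\end{exam}

The second example explains why we departed from the form of Method~\ref{m1}. For $\omega>0$ let
\[
F(x)=A(|x|+x)-\omega(|x|-x)+q .
\]
We call an iteration a \emph{scalar modulus iteration} if, for each $k$, the vector $x^{(k+1)}-x^{(0)}$ is a linear combination of
\begin{equation}\label{list}
F(x^{(0)}),\quad x^{(j)}-x^{(0)},\quad|x^{(j)}|-|x^{(0)}|,\quad A(x^{(j)}-x^{(0)}),\quad A(|x^{(j)}|-|x^{(0)}|)\qquad(j\le k).
\end{equation}
The coefficients may depend in any way on $k$, on $A$ and on the vectors \eqref{list}. The approximate solutions are $z^{(k)}=|x^{(k)}|+x^{(k)}$.

With $\Omega_2=\omega I$, Method~\ref{m1} can be rewritten as
\begin{align*}
(\Omega_3+\Omega_2+M_1)(x^{(k+1)}-x^{(k)})={}&-F(x^{(k)})+(\theta-1)(\Omega_3+N_1)(x^{(k)}-x^{(k-1)})\\
&-N_2(|x^{(k)}|-|x^{(k-1)}|).
\end{align*}
So it is a scalar modulus iteration when its two initial vectors agree, $\Omega_3$ and $M_1$ are multiples of $I$, and $M_2$ is a linear combination of $I$ and $A$. The class also allows varying relaxation parameters and any number of sweeps.

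\begin{exam}\label{ex2}
Let $\kappa\ge16$ and $\gamma=\kappa^{-1/2}$. For $m\ge3$, let $T$ be the cyclic shift of order $m$, $(TX)_j=X_{j+1}$, and put
\[
Q_m=\big((1+\gamma)I-T\big)\big((1+\gamma)I-T^T\big)^{-1}.
\]
Matrices of this type arise from discounted games, where Hansen and Ibsen-Jensen \cite{HI} bound the handicap by $O(m/\gamma^2)$ using an entry of largest modulus. By using all local extrema, we show that $Q_m$ is a $P_*(\kappa)$-matrix for every $m$.

Every pair $u$, $w=Q_mu$ has the form
\[
u_j=\gamma X_j+X_j-X_{j-1},\qquad w_j=\gamma X_j+X_j-X_{j+1}
\]
for some $X\in\R^m$. Hence
\[
u^Tw=\gamma^2\|X\|^2+\gamma\|X-TX\|^2+(X-T^TX)^T(X-TX)\ge-\|X-TX\|^2 .
\]
Let $\mathcal E$ be the set of indices at which $X$ has a positive local maximum or a negative local minimum. For $j\in\mathcal E$ we have $u_jw_j\ge\gamma^2X_j^2$. In particular, $Q_m$ is a $P$-matrix.

To verify \eqref{pstar}, we may assume by continuity that the entries of $X$ are distinct. The cycle then splits into monotone runs. A run between a local minimum $X_i$ and a local maximum $X_l$ contributes at most
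\[
(X_l-X_i)^2\le2(X_l)_+^2+2(X_i)_-^2
\]
to $\|X-TX\|^2$. Each local extremum belongs to two runs, so
\[
-u^Tw\le4\sum_{j\in\mathcal E}X_j^2\le4\kappa\sum_j(u_jw_j)_+,
\]
as required.

The matrix $Q_m$ is circulant, with eigenvalues $\zeta/\bar\zeta$, where $\zeta=1+\gamma-\exp(2\pi\mathrm il/m)$ and $0\le l<m$. It is therefore orthogonal. The eigenvalues of the matrices $\rho Q_m$, with $0<\rho\le1$ and $m\ge3$, form a dense subset of
\[
\Sigma=\{t\exp(\mathrm i\tau):\ 0\le t\le1,\ |\tau|\le\pi-\phi\},\qquad
\phi=2\arccos\frac1{1+\gamma}\le2\sqrt{2\gamma}<\frac\pi2 .
\]
In particular, no cohypomonotonicity bound $u^TAu\ge-\mu\|Au\|^2$ holds with one constant $\mu$ for all these matrices.
\end{exam}

\begin{theorem}\label{thm3}
Let $\kappa\ge16$ and $k\ge1$. There is a $P$-matrix $A$ with $\|A\|\le1$ and handicap at most $\kappa$ that has the following property. For every scalar modulus iteration there are $q$ and $x^{(0)}$ such that the solution $z^*$ satisfies $\|z^{(0)}-z^*\|=1$ and
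\[
\RES(z^{(k)})\ge\tfrac15(k+1)^{-2\kappa^{-1/4}} .
\]
\end{theorem}

\begin{proof}
Put $d=k+1$ and $t=d^{-2\phi/\pi}$. Since $2\phi/\pi\le2\kappa^{-1/4}$, it suffices to obtain the lower bound $t/5$. Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $d$ with $P(0)=0$ and $P'(0)=1$.

We first prove a Markov inequality at a corner, of the type found by Szeg\H{o} \cite{Sze}. Let $P\in\mathcal P$ and $\mu=\max_\Sigma|P|$. The set $\Sigma$ contains the disc $|\lambda-\frac12|\le\frac12$. The maximum principle for $P(\lambda)/(2\lambda-1)^d$ outside this disc gives $|P|\le3^d\mu$ on the closed unit disc.

The map $\zeta=(-\lambda)^{\pi/(2\phi)}$ takes the part of the open unit disc outside $\Sigma$ onto the right half-disc. There the harmonic measure of the circular arc is
\[
\frac2\pi\arctan\frac{2\operatorname{Re}\zeta}{1-|\zeta|^2}\le\frac4\pi|\zeta| .
\]
For $|\lambda|=t$ we have $|\zeta|=1/d$. As $\ln|P|$ is subharmonic, it follows that $|P|\le3^{4/\pi}\mu<4.1\mu$ on the whole circle $|\lambda|=t$. Cauchy's estimate for $P'(0)=1$ gives $\mu\ge t/4.1$.

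Polynomials of degree at most $d$ form a finite-dimensional space. By density, we can therefore choose finitely many eigenvalues $\lambda_l$ of matrices $\rho_lQ_{m_l}$ such that $\max_l|P(\lambda_l)|\ge0.9\max_\Sigma|P|$ for all these polynomials. The minimax theorem then gives weights $\pi_l\ge0$, with sum one, such that
\[
\sum_l\pi_l|P(\lambda_l)|^2\ge(t/5)^2\qquad\text{for all }P\in\mathcal P .
\]
Let $A=\bigoplus_l\rho_lQ_{m_l}$. By Example~\ref{ex2}, it is a $P$-matrix that satisfies \eqref{pstar} and $\|A\|\le1$. Let $u=\bigoplus_l\sqrt{\pi_l}\,u_l$, where $u_l$ is a real unit vector in the sum of the eigenspaces of $\rho_lQ_{m_l}$ for $\lambda_l$ and $\bar\lambda_l$. The blocks are normal, so $\|u\|=1$ and
\[
\|P(A)u\|\ge t/5\qquad\text{for all }P\in\mathcal P .
\]

Finally, for large $L$, take $x^{(0)}=(L,\dots,L)^T$, $z^*=2x^{(0)}-u$ and $q=-Az^*$. Then $z^*$ solves \eqref{lcp} and $F(x^{(0)})=Au$. While the iterates are nonnegative, the vectors \eqref{list}, and hence the coefficients, do not depend on $L$. By induction, for sufficiently large $L$ the iterates $x^{(0)},\dots,x^{(k)}$ are positive and
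\[
z^{(k)}-z^{(0)}\in\operatorname{span}\{Au,\dots,A^ku\}.
\]
Thus $Az^{(k)}+q=P(A)u$ for a polynomial $P\in\mathcal P$ that does not depend on $L$. Enlarging $L$ if necessary, we have $z^{(k)}\ge Az^{(k)}+q$. Hence $\RES(z^{(k)})=\|P(A)u\|\ge t/5$.
\end{proof}

\begin{rem}
Replacing $u$ by $Ru$ gives the same result for initial distance $R$, with the bound multiplied by $R$. Theorem~\ref{thm3} makes no claim about non-scalar diagonal parameters, or about triangular or other implicit splittings. Example~\ref{ex1} applies to every deterministic method based on products with $A$ and $A^T$.
\end{rem}

\section{Conclusions}\label{sec:6}

For each fixed handicap, the dimension-free number of matrix--vector products needed to solve a sufficient linear complementarity problem to residual $\varepsilon$ is $\Theta(R/\varepsilon)$, just as in the monotone case. The rate is attained by a two-sweep relaxation whose parameter $\theta=2-\sigma$ follows an explicit schedule, and the handicap enters only through a polynomial factor. For scalar modulus iterations, the handicap necessarily enters the exponent of $R/\varepsilon$.

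We have not optimized the constants, and we do not know the best power of $\kappa$. Since the handicap can be exponential in the length of the input \cite{dKN}, and the bound is polynomial in $1/\varepsilon$, the results do not give a polynomial-time exact algorithm. It also remains open whether adaptive diagonal parameters can achieve the rate $O(1/k)$ without products with $A^T$.

\end{document}
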